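\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{corollary}[de]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}
\title{Polyhedral location problems with cutoff\\ in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Weber problem with cutoff, each of $n$ given points pays its distance to a new facility or a fixed amount, whichever is smaller. Exact methods, beginning with [Drezner et al., 1991, \textit{Transportation Science} 25(3), 183--187], inspect about $n^2$ candidates in the plane and $n^k$ candidates in $\R^k$. We show that this is unnecessary for the $\ell_1$-norm, the $\ell_\infty$-norm and every other rational polyhedral gauge. For fixed $k\ge2$ and integer data, a randomized algorithm finds an exact optimum in time $n^{k-\varepsilon}$ times a polynomial in the bit length of the numbers. Weights, individual cutoffs and integer powers of the distance are allowed.

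The result follows from a general theorem on searching arrangements of polyhedra with a bounded number of facet directions, which we prove by a reduction to the multiway matrix product of Bringmann and Gorbachev. Conversely, we show that the unweighted rectilinear problem in the plane is already at least as hard as $(\min,+)$-convolution.
\end{abstract}

\parindent 0cm
\parskip 0.4em

\section{Introduction}

Let $a_1,\dots,a_n\in\R^k$ be points with weights $w_i>0$ and cutoffs $C_i\ge0$, let $\gamma$ be a norm or, more generally, a gauge, and let $q\ge1$. We ask how much time is needed to solve
\begin{equation}\label{eq:problem}
  \min_{z\in\R^k}\ \sum_{i=1}^n w_i\min\{\gamma(z-a_i)^q,\,C_i\}
\end{equation}
exactly. For $q=1$ this is the \emph{facility location problem with limited distances} of Drezner, Mehrez and Wesolowsky \cite{DMW91}. With unit weights and a common cutoff it is the \emph{barycenter problem with cutoff} of M\"uller, Sch\"obel and Schuhmacher \cite{MSS22}, which comes from the statistics of point patterns. Individual cutoffs occur, for instance, when a city with a rectangular street grid opens one more depot. A household switches to the new depot only if it is closer than the one used so far.

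The cutoffs make the problem nonconvex. The balls on whose boundaries they take effect divide $\R^k$ into $\cO(n^k)$ regions, and in the worst case the known exact methods visit all of them. The pruning rules of \cite{MSS22} help on many data sets but leave the exponent unchanged. That paper closes by asking whether its speed-ups extend to individual cutoffs, and whether the problem becomes simpler for special distances such as $\ell_1$.

We lower the exponent for all polyhedral distances. Fix $k\ge2$, an integer $q\ge1$ and a gauge whose unit ball is a rational polytope. Our main result, Theorem~\ref{thm:main}, is that \eqref{eq:problem} with $L$-bit integer data can be solved exactly, with high probability, in time
\[
  \cO\bigl(n^{k-\varepsilon}L^{\cO(1)}\bigr)\qquad\text{for some }\varepsilon=\varepsilon(k,q,\gamma)>0 .
\]
To our knowledge no such bound was known, even for unit weights and the $\ell_1$-norm in the plane. The method applies to any algebraic condition on the total weight of the polyhedra containing a point, provided that the polyhedra have a bounded number of facet directions (Theorem~\ref{thm:depth}). It therefore also speeds up classical covering and depth problems.

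We further prove that a truly subquadratic algorithm for the planar $\ell_1$-problem yields one for $(\min,+)$-convolution (Theorem~\ref{thm:hard}). No such algorithm was known before the recent work of Alman and Vassilevska Williams \cite{AV26}. Our algorithm uses one theorem from the developments that followed, the rectangular multiway matrix product of Bringmann and Gorbachev \cite{BG26}. This product handles sums of products on a regular grid of indices, and the location problem differs from that setting in three ways. Weights and powers lead to nonlinear inequalities. The breakpoints of the objective function are spaced irregularly, on many scales at once. Finally, each summand depends on several linear forms jointly.

Section~\ref{sec:problems} defines the problems and reviews earlier work. The three difficulties are removed in Sections~\ref{sec:local}, \ref{sec:ridge} and~\ref{sec:depth}, respectively. In Section~\ref{sec:bar} we solve the location problem, and in Section~\ref{sec:conv} we compare it with $(\min,+)$-convolution. Section~\ref{sec:appl} contains applications, including the sensitivity analysis with respect to the cutoff. Limitations and open questions are collected in Section~\ref{sec:outlook}.

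\section{The barycenter problem for polyhedral distances and two auxiliary problems}\label{sec:problems}

We write $[N]=\{1,\dots,N\}$. Objects called \emph{fixed} are not part of the input, and all constants may depend on them. Input numbers are integers with at most $L$ bits, where $L$ is at least the logarithm of the size of the instance. The notation $\tO$ hides factors polynomial in $L$. We work on a word RAM that can draw uniform random integers.

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational coefficients. By the Tarski--Seidenberg theorem \cite{BPR06}, a fixed first-order condition built from such sets is again semialgebraic. It can therefore be tested on $\cO(L)$-bit integers in time $\tO(1)$.

We say that an algorithm \emph{solves} a search problem in a given time if it always stops within that time, never reports a wrong solution, and finds a solution with probability at least $\frac12$ whenever one exists. By repetition, any positive constant may replace $\frac12$. When we split a problem into subproblems, only one subproblem containing a solution has to succeed.

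\subsubsection*{\eqref{bar}: The barycenter problem with cutoff}

Fix $k\ge2$, an integer $q\ge1$ and a gauge $\gamma$ whose unit ball is a rational polytope with the origin in its interior. After rescaling we have $\gamma=\max_j e_j$ for finitely many distinct nonzero linear forms $e_j$ with integer coefficients. For integer data $a_i,w_i,C_i$ the problem is
\begin{equation}\label{bar}
  \cZ^*:=\min_{z\in\R^k} f(z),\qquad f(z):=\sum_{i=1}^n w_i\min\{\gamma(z-a_i)^q,C_i\}. \tag{Bar$_C$}
\end{equation}
Polyhedral gauges are a standard model in location theory, see \cite{DM85,WW85}. The algorithm of \cite{DMW91}, revisited in \cite{AHL12,Ven20}, solves $\cO(n^2)$ ordinary Weber problems in the plane. In \cite[Section~3]{MSS22} this is extended to $\cO(n^k)$ such problems in $\R^k$. For polyhedral $\gamma$ one can also walk through an arrangement of $\cO(n)$ hyperplanes \cite{EOS86} and update $f$ on the way, which takes time $\tO(n^k)$. This is the bound we have to beat.

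\subsubsection*{\eqref{depth}: Searching an arrangement with few directions}

Fix $k\ge2$, a finite set $\cD$ of nonzero integer linear forms on $\R^k$ and a semialgebraic set $S\subseteq\R^d$. A \emph{$\cD$-polyhedron} is a set $\{z:\ell(z)\in J_\ell\text{ for all }\ell\in\cD\}$, where the $J_\ell$ are intervals of any kind whose finite endpoints are integers. Given $\cD$-polyhedra $P_1,\dots,P_n$ with weight vectors $\omega_i\in\Z^d$, the task is to
\begin{equation}\label{depth}
  \text{find } z\in\R^k \text{ with } F(z):=\sum_{i:\,z\in P_i}\omega_i\in S. \tag{Depth}
\end{equation}
Special cases in the plane are covering a box by strips and finding a point in many halfplanes. These belong to the 3SUM-hard problems of \cite{GO95}, here with a bounded number of directions. Logarithmic improvements for some geometric 3SUM-hard problems were obtained in \cite{BCI19,Cha20}. A faster algorithm for 3SUM does not by itself solve such problems. Indeed, Fischer \cite{Fis26a} showed that many of them are at least as hard as detecting arithmetic progressions of any fixed length, and he notes in \cite{Fis26b} that the new algorithms for progressions leave them open.

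\subsubsection*{\eqref{ridge}: Step functions of linear forms}

Fix $m\ge0$ integer linear forms $\ell_1,\dots,\ell_m$ in two variables, each with two nonzero coefficients. We are given sets $A,B$ of at most $n$ integers. For each $t\in[m]$ we are also given an interval of integers containing $\ell_t(A\times B)$, partitioned into at most $n$ intervals called \emph{pieces}. The smallest element of any piece but the first is a \emph{jump} of $\ell_t$. Every element of $A$ or $B$ and every piece carries a \emph{label}, an integer vector of fixed length. Let $\Lambda(x,y)$ be the list of the labels of $x$, of $y$ and of the pieces containing $\ell_1(x,y),\dots,\ell_m(x,y)$. For a fixed semialgebraic set $S$ the task is to
\begin{equation}\label{ridge}
  \text{find } (x,y)\in A\times B \text{ with } \Lambda(x,y)\in S. \tag{Ridge$_m$}
\end{equation}
After sorting, a single pair can be tested in time $\tO(1)$.

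\subsection*{The multiway matrix product}

Hypercliques can be detected polynomially faster than by exhaustive search \cite{Fis26b,ALP26,CIMY26}. We need the following stronger result.

\begin{theo}[{\cite[Theorem~1.1]{BG26}}]\label{thm:BG}
For every $T\ge2$ there is $\alpha_T>0$ with the following property. Given $D\le N^{\alpha_T}$ and arrays $X^1,\dots,X^T\in\{0,1\}^{[N]^{T-1}\times[D]}$, the numbers
\[
  \sum_{l\in[D]}\ \prod_{t=1}^T X^t[i_1,\dots,i_{t-1},i_{t+1},\dots,i_T,l],\qquad (i_1,\dots,i_T)\in[N]^T,
\]
can be computed in total time $N^T(\log N)^{\cO(1)}$.
\end{theo}

\section{Exploiting the structure of semialgebraic conditions}\label{sec:local}

Our first goal is to apply Theorem~\ref{thm:BG} to nonlinear inequalities. Fix $T\ge2$.

\begin{de}
A function on $[N]^T$ is \emph{$t$-blind} if it does not depend on the $t$-th coordinate. It is stored as an array with $N^{T-1}$ entries. A \emph{cylinder intersection} is a subset of $[N]^T$ whose indicator function is a product $\chi_1\cdots\chi_T$, where $\chi_t$ is $t$-blind with values in $\{0,1\}$.
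\end{de}

Fix $d_1,\dots,d_T\ge0$ and a semialgebraic set $S\subseteq\R^{d_1+\dots+d_T}$. An \emph{instance} consists of $t$-blind functions $W_t:[N]^T\to\Z^{d_t}$, $t\in[T]$. Its solution set is
\[
  E:=\{i\in[N]^T:(W_1(i),\dots,W_T(i))\in S\}.
\]
We show that $E$ is almost a union of few cylinder intersections. The proof replaces one number at a time by its position among sampled thresholds. This combines random sampling \cite{Cla87} with Fredman's trick \cite{Fre76}, in the spirit of \cite{BCI19,CVX22}. The statement resembles the regularity lemmas of \cite{FPS16,CS18}, in which each argument of the condition depends on a single coordinate.

\begin{lemma}\label{lem:cover}
There is a constant $c$ such that for $0<\eta\le\frac12$ a randomized algorithm computes, in time $\tO(N^{T-1}\eta^{-c})$, at most $\eta^{-c}$ cylinder intersections whose union $U$ satisfies
\begin{itemize}
\item[(i)] $E\subseteq U$ for every outcome of the random choices,
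\item[(ii)] $\E|U\setminus E|\le\eta N^T$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $(d_T,\dots,d_1)$ in the lexicographic order, for all $S$ simultaneously. If all $d_t$ vanish, then $E$ is empty or equal to $[N]^T$, and we are done. Otherwise let $t$ be the largest index with $d_t>0$. Let $u(i)$ be the last entry of $W_t(i)$, and let $\xi(i)$ collect all other entries of $W_1(i),\dots,W_T(i)$. Then $i\in E$ means $u(i)\in S_{\xi(i)}$, where $S_\xi\subseteq\R$ is the fibre of $S$ over $\xi$. Each fibre has at most $b$ boundary points, for a constant $b\ge1$. For $a\in[b]$ let $\rho_a(\xi)$ be the $a$-th smallest of them, or $0$ if there are fewer than $a$. The functions $\rho_a$ have semialgebraic graphs.

Put $r=\lceil4/\eta\rceil$ and draw $s_1,\dots,s_r\in[N]$ independently and uniformly. Write $i^j$ for $i$ with its $t$-th coordinate replaced by $s_j$. Among the numbers $\rho_a(\xi(i^j))$, $j\in[r]$, $a\in[b]$, let $\lambda(i)$ be the largest one that is at most $u(i)$ and $\mu(i)$ the smallest one that is at least $u(i)$. If there is none, take $-\infty$ and $+\infty$, respectively. The \emph{type} $\kappa(i)$ records the first index pairs $(j,a)$ and $(j',a')$ attaining $\lambda(i)$ and $\mu(i)$, or the fact that the value is infinite. There are at most $(rb+1)^2$ types. The function $\kappa(\cdot)$ is $t$-blind and is computed in time $\tO(rN^{T-1})$.

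For a type $\kappa=((j,a),(j',a'))$ and \emph{any} $i\in[N]^T$, consider the two numbers $\rho_a(\xi(i^j))$ and $\rho_{a'}(\xi(i^{j'}))$, replaced by $-\infty$ or $+\infty$ if the type says so. Let $J_\kappa(i)$ be the singleton containing them if they are equal. Otherwise let it be the open, possibly empty, interval from the first to the second. Set
\[
  E_\kappa:=\{i: J_\kappa(i)\cap S_{\xi(i)}\ne\emptyset\}.
\]
Membership in $E_\kappa$ is one of $(b+1)^2$ fixed semialgebraic conditions on $\xi(i),\xi(i^j),\xi(i^{j'})$. The remaining $d_t-1$ entries of $W_t$ agree at $i$, $i^j$ and $i^{j'}$. For $t'<t$ the function $i\mapsto(W_{t'}(i),W_{t'}(i^j),W_{t'}(i^{j'}))$ is $t'$-blind. Hence $E_\kappa$ is the solution set of an instance with dimensions $(0,\dots,0,d_t-1,3d_{t-1},\dots,3d_1)$, and the induction hypothesis applies.

We cover each $E_\kappa$ with parameter $\eta'=\eta/(2(rb+1)^2)$ and call the resulting union $U_\kappa$. The output is
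\[
  U:=\bigcup_\kappa\ \bigl(U_\kappa\cap\{i:\kappa(i)=\kappa\}\bigr).
\]
As $\kappa(\cdot)$ is $t$-blind, this is a union of cylinder intersections. Both $r$ and $1/\eta'$ are polynomial in $1/\eta$, which gives the bounds on their number and on the time.

\emph{ad (i)} We always have $u(i)\in J_{\kappa(i)}(i)$. Thus $E\subseteq E':=\{i:i\in E_{\kappa(i)}\}\subseteq U$.

\emph{ad (ii)} If $i\in E'\setminus E$, then $J_{\kappa(i)}(i)$ meets both $S_{\xi(i)}$ and its complement. So some $\rho_a(\xi(i))$ lies in $(\lambda(i),u(i)]$ or in $[u(i),\mu(i))$. Fix all coordinates of $i$ except $i_t$, which fixes $u=u(i)$. For $s\in[N]$ let $M(s)$ be the largest of the numbers $\rho_a(\xi(i))$ not exceeding $u$ when $i_t=s$, or $-\infty$ if there is none. The first alternative implies $M(i_t)>\max_jM(s_j)$. If $i_t$ is uniform and independent of the sample, this has probability at most $1/(r+1)$ by symmetry. The second alternative is treated in the same way. Therefore
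\[
  \E|U\setminus E|\le\E|E'\setminus E|+\sum_\kappa\E|U_\kappa\setminus E_\kappa|\le\Bigl(\frac2{r+1}+\frac\eta2\Bigr)N^T\le\eta N^T.\qedhere
\]
\end{proof}

For conditions on a sum of integer weights, the next statement is a weighted hyperclique algorithm as in \cite{BG26}. We need it for arbitrary $S$.

\begin{lemma}\label{lem:search}
There is $\delta>0$ such that the problem of finding an element of $E$ can be solved in time $\tO(N^{T-\delta})$.
\end{lemma}

\begin{proof}
Let $h=\lfloor N^\beta\rfloor$ for a small constant $\beta>0$. We may assume that $N$ is large and, by duplicating indices, that $h$ divides $N$. Apply Lemma~\ref{lem:cover} with $\eta=h^{-2T}$. Let $\chi^\nu_1\cdots\chi^\nu_T$ be the indicator function of the $\nu$-th cylinder intersection. Divide $[N]^T$ into the cubes $hi'+[h]^T$ with $i'\in\{0,\dots,N/h-1\}^T$. A cube meets $U$ if and only if
\[
  \sum_{\nu}\sum_{l\in[h]^T}\ \prod_{t=1}^T\chi_t^\nu(hi'+l)>0 .
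\]
The $t$-th factor does not depend on $i'_t$. So these sums form a product as in Theorem~\ref{thm:BG}, with outer dimension $N/h$ and inner dimension at most $h^{T+2Tc}$. For small $\beta$ the theorem applies, and all the work so far, including the construction of the arrays, takes time $\tO(N^T/h^T)$.

We now test all points of the cubes that meet $U$, one cube after the other, and stop at the first solution. By (i) no solution is missed. Every cube examined in vain contains a point of $U\setminus E$. By (ii) the expected number of tests is at most $(\eta N^T+1)h^T=\cO(N^T/h^T)$. We abort after twice this bound and apply Markov's inequality. Thus $\delta=\beta T$ works.
\end{proof}

For $T=2$ the lemma searches all pairs from two lists of length $N$ in time $\tO(N^{2-\delta})$. For larger $T$ we use it through the following consequence. Its proof is the usual passage from linear patterns to hypercliques, see \cite{CFL83} and \cite[Section~1.3.1]{BG26}.

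\begin{lemma}\label{lem:pattern}
Fix integer linear forms $\lambda_1,\dots,\lambda_T$ in two variables and a semialgebraic set $S$. There is $\delta>0$ such that, given an integer $P$ and tables $V_t:\Z/P\Z\to\Z^{d_t}$, the problem of finding $z\in(\Z/P\Z)^2$ with $(V_t(\lambda_t(z)))_{t\in[T]}\in S$ can be solved in time $\tO(P^{2-\delta})$.
\end{lemma}

\begin{proof}
Choose nonzero $v_t\in\Z^2$ with $\lambda_t(v_t)=0$ and let $K=\max_t\|v_t\|_\infty$. We may assume that $P$ is large. Put $N=\lfloor P^{1/T}/(2K)\rfloor$, $M=2KN$ and
\[
  \varphi(i)=\sum_{t=1}^T i_tM^{t-1}v_t,\qquad i\in[N]^T .
\]
Let $t$ be the last coordinate in which $i\ne i'$ differ. The $t$-th term of $\varphi(i)-\varphi(i')$ has maximum norm at least $M^{t-1}$, while the earlier terms together have norm less than $M^{t-1}$. The whole difference has norm less than $M^T\le P$. Hence $\varphi$ is injective modulo $P$.

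For any $z_0$ the function $W_t(i)=V_t(\lambda_t(z_0+\varphi(i)))$ is $t$-blind. Lemma~\ref{lem:search} therefore searches the set $z_0+\varphi([N]^T)$ in time $\tO(N^{T-\delta'})$ for some $\delta'>0$. For uniform $z_0$ this set contains a given solution with probability $N^T/P^2$. So $\lceil P^2/N^T\rceil$ independent trials succeed with constant probability, in total time $\tO(P^{2-\delta'/T})$.
\end{proof}

\section{Solving Ridge$_m$ one scale at a time}\label{sec:ridge}

To apply Lemma~\ref{lem:pattern} we would like to hash $x$ and $y$ modulo a prime of size about $n$, as in the reductions of 3SUM to its convolution version \cite{Pat10,CH20}. The obstacle is that a residue does not tell us which piece contains $\ell_t(x,y)$. Rounding helps only if its scale suits all $m$ forms at once. We first treat the pairs for which such a scale exists. All other pairs will be handled by dropping a form.

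Let $m\ge1$, and let $K$ bound the sum of the absolute values of the coefficients of each $\ell_t$.

\begin{de}
A pair $(x,y)$ is \emph{$\Delta$-close} if for every $t\in[m]$ some jump of $\ell_t$ is within distance $K\Delta$ of $\ell_t(x,y)$.
\end{de}

\begin{lemma}\label{lem:scale}
There is $0<\nu<1$ such that the following holds for $g=\lceil n^\nu\rceil$. Let $\Delta$ be a positive integer with $\cO(L)$ bits, and let $A'\subseteq A$ have at most $3g$ elements among any $\Delta$ consecutive integers. If \eqref{ridge} has a $\Delta$-close solution in $A'\times B$, then some solution can be found with probability at least $\frac12$ in time $\tO(n^{2-\nu})$.
\end{lemma}

\begin{proof}
The \emph{record} of an element of $A'$ or $B$ consists of the element and its label. The record of a piece consists of its endpoints and its label. Consider records of $x$, of $y$ and of one piece for each form. Let $S^*$ be the condition that each $\ell_t(x,y)$ lies in the chosen piece and that the labels belong to $S$. This is a fixed semialgebraic condition, and any records satisfying it give a solution.

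Let $\delta_1\le1$ be the constant of Lemma~\ref{lem:search} for $S^*$ and $T=2$, with the record of $y$ as one argument and all other records as the other. Let $\delta_2\le1$ be the constant of Lemma~\ref{lem:pattern} for $S^*$ and the $m+2$ forms $x,y,\ell_1,\dots,\ell_m$. Put
\[
  \nu=\frac{\delta_1\delta_2}{8m+4},\qquad \sigma=\lceil n^{\delta_2/2}\rceil,\qquad\text{so that}\quad g^{2m+1}=\cO(n^{\delta_1\delta_2/4}).
\]

The \emph{keys} of $x$ and $y$ are $X=\lfloor x/\Delta\rfloor$ and $Y=\lfloor y/\Delta\rfloor$. Let $B_Y$ be the set of elements of $B$ with key $Y$. The \emph{window} of an integer $Z$ is $[\Delta(Z-2K),\Delta(Z+2K)]$, and $j_t(Z)$ denotes the number of jumps of $\ell_t$ in it. The window meets at most $j_t(Z)+1$ pieces of $\ell_t$. Every jump lies in at most $4K+1$ windows, so
\begin{equation}\label{eq:jumps}
  \sum_Z j_t(Z)=\cO(n),
\end{equation}
and the nonzero values $j_t(Z)$ can be listed in time $\tO(n)$.

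Let $(x,y)\in A'\times B$ be a $\Delta$-close solution and put $Z_t=\ell_t(X,Y)$. Since $|\ell_t(x,y)-\Delta Z_t|\le K\Delta$, the window of $Z_t$ contains $\ell_t(x,y)$ and $j_t(Z_t)\ge1$. We run three searches, one for each of the following cases.

\emph{Case 1: $j_t(Z_t)>g^2$ for some $t$.} By \eqref{eq:jumps} there are $\cO(n/g^2)$ possibilities for $(t,Z_t)$. Together with $y$ they determine $X$, because $x$ has a nonzero coefficient in $\ell_t$. This leaves at most $3g$ values of $x$. We test all these $\cO(n^2/g)$ pairs.

\emph{Case 2: $j_t(Z_t)\le g^2$ for all $t$, and $|B_Y|>\sigma$.} We go through the at most $n/\sigma$ keys $Y'$ with $|B_{Y'}|>\sigma$. For each of them, take every $x'\in A'$ whose key $X'$ satisfies $j_t(\ell_t(X',Y'))\le g^2$ for all $t$. Combine $x'$ with every choice of $m$ pieces meeting the respective windows of $\ell_t(X',Y')$. This gives a list of $\cO(ng^{2m})$ tuples of records. Split the list and $B_{Y'}$ into groups of size $\sigma$, padding by repetition, and apply Lemma~\ref{lem:search} to every pair of groups. Our solution occurs for $Y'=Y$. The time is
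\[
  \sum_{Y'}\tO\Bigl(\frac{ng^{2m}}{\sigma}\cdot\frac{|B_{Y'}|}{\sigma}\cdot\sigma^{2-\delta_1}\Bigr)
  =\tO\bigl(n^2g^{2m}\sigma^{-\delta_1}\bigr)=\tO\bigl(n^{2-\delta_1\delta_2/4}\bigr).
\]

\emph{Case 3: $j_t(Z_t)\le g^2$ for all $t$, and $|B_Y|\le\sigma$.} We form $m+2$ families of keys and attach a list of records to each key:
\begin{itemize}
\item the keys of elements of $A'$, each with its at most $3g$ elements,
\item the keys $Y'$ with $1\le|B_{Y'}|\le\sigma$, each with its elements,
\item for each $t$, the integers $Z$ with $1\le j_t(Z)\le g^2$, each with the pieces meeting its window.
\end{itemize}
By \eqref{eq:jumps} each family has $\cO(n)$ keys. The numbers $X,Y,Z_1,\dots,Z_m$ belong to the respective families. This is where closeness is needed.

A nonzero difference of two keys has $\cO(L)$ prime factors. Hence only $\cO(nL)$ primes make one of $X,Y,Z_1,\dots,Z_m$ congruent to another key of its family. Choose $P$ uniformly among the first $c'nL$ primes, with $c'$ a large constant. Then $P=\tO(n)$, and with probability at least $\frac12$ no such collision occurs.

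In each family, retain one key for every residue modulo $P$ that occurs. Now choose one list position per family, which can be done in $\cO(g^{2m+1}\sigma)$ ways. For each choice, define a table on $\Z/P\Z$ for every family. At a residue it stores the record in the chosen position of the retained key, or an arbitrary record of the family if there is none. Apply Lemma~\ref{lem:pattern} to these tables. If no collision occurred, then for one of the choices the tables return the records of our solution at the point $(X,Y)$ modulo $P$, because $Z_t=\ell_t(X,Y)$. The time is $\tO(g^{2m+1}\sigma n^{2-\delta_2})=\tO(n^{2-\delta_2/4})$.

All three bounds are $\tO(n^{2-\nu})$, and the search that corresponds to $(x,y)$ succeeds with constant probability.
\end{proof}

\begin{de}
For an integer $1\le g\le n$, split each of the sorted sets $A$ and $B$ into \emph{blocks} of $g$ consecutive elements, the last one possibly shorter. The \emph{width} of a block $I$ is $\max I-\min I+1$. For blocks $I\subseteq A$ and $J\subseteq B$, the convex hull of $I\times J$ is a \emph{box}.
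\end{de}

\begin{lemma}\label{lem:boxes}
Let $\theta>0$ and consider $\cO(n)$ lines, counted with multiplicity.
\begin{itemize}
\item[(i)] There are $\cO(n^2/g)$ pairs of a line and a box that meet, and they can be listed in time $\tO(n^2/g)$.
\item[(ii)] The boxes met by more than $g^{1+\theta}$ lines contain $\cO(n^2/g^\theta)$ points of $A\times B$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{ad (i)} The boxes are disjoint, and along a line both block indices change monotonically. So a line meets at most $2\lceil n/g\rceil$ boxes. Within each column they are found by binary search.

\emph{ad (ii)} By (i) there are $\cO(n^2/g^{2+\theta})$ such boxes, each with at most $g^2$ points.
\end{proof}

In Algorithm~\ref{alg:ridge} we use the lines $\ell_t=b$, where $b$ is a jump of $\ell_t$. A form \emph{cuts} a box if one of its lines meets the box. The constant $\theta$ is chosen in the proof below.

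\begin{algorithm}[ht]
\caption{Algorithm for \eqref{ridge}, $m\ge1$}\label{alg:ridge}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Sets $A,B$ and the pieces of $\ell_1,\dots,\ell_m$, with their labels}
\Output{A solution, if one is found}
Form the blocks and boxes for $g=\lceil n^\nu\rceil$, with $\nu$ from Lemma~\ref{lem:scale}\;
\ForEach{box that is not cut by some form $\ell_t$}{
  \eIf{more than $g^{1+\theta}$ lines meet the box}{test all its points\;}{solve its instance without $\ell_t$, as a problem with $m-1$ forms\;}
}
\For{$\Delta=1,2,4,\dots,2^{L+1}$}{
  Apply Lemma~\ref{lem:scale} to the union $A'$ of the blocks of $A$ with width in $(\Delta/2,\Delta]$\;
  Do the same with the roles of $A$ and $B$ exchanged\;
}
\end{algorithm}

\begin{theo}\label{thm:ridge}
For every fixed $m\ge0$, fixed forms and fixed $S$ there is $\varepsilon>0$ such that \eqref{ridge} can be solved in time $\tO(n^{2-\varepsilon})$.
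\end{theo}

\begin{proof}
We use induction on $m$. The case $m=0$ is Lemma~\ref{lem:search} with $T=2$. For $m\ge1$ we run Algorithm~\ref{alg:ridge}. By decreasing $\delta_1$ and $\delta_2$ in the proof of Lemma~\ref{lem:scale}, we may use the same $\nu$ for both orders of the coordinates.

\emph{Runtime.} If $\ell_t$ does not cut a box, then all its points use the same piece of $\ell_t$. Appending the label of this piece to the labels of the block of $A$ gives an instance with $m-1$ forms. Only $m$ fixed problems arise in this way. Let $\varepsilon'\le1$ be an exponent saving valid for all of them and put $\theta=\varepsilon'/3$. The recursive instances have size $\cO(g^{1+\theta})$, and $(1+\theta)(2-3\theta)\le2-\theta$. Together they take time $\tO((n/g)^2g^{2-\theta})$. With Lemma~\ref{lem:boxes}, the first loop takes time $\tO(n^2/g^\theta)$.

In the second loop, $\Delta$ consecutive integers cannot meet four blocks of width greater than $\Delta/2$, since they would contain the full ranges of two of them. So Lemma~\ref{lem:scale} applies, and the loop takes time $\tO(n^{2-\nu})$. We obtain $\varepsilon=\nu\theta$.

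\emph{Correctness.} Let $(x,y)\in I\times J$ be a solution. If some form does not cut its box, the first loop finds a solution with probability at least $\frac12$. Otherwise suppose by symmetry that $I$ is at least as wide as $J$, and take the $\Delta$ for which the width of $I$ lies in $(\Delta/2,\Delta]$. On the box each $\ell_t$ varies by at most $K\Delta$ and attains one of its jumps. Hence $(x,y)$ is $\Delta$-close, and the second loop finds a solution with probability at least $\frac12$.
\end{proof}

\section{Comparing Depth with Ridge$_m$}\label{sec:depth}

Away from its corners, a polygon behaves like a sum of halfplanes. The idea of working in regions free of corners is familiar from \cite{OY91}.

\begin{lemma}\label{lem:corner}
Let $P$ be the intersection of a bounded number of closed halfplanes $H_1,\dots,H_s$. Let $R$ be a box containing no intersection point of two nonparallel boundary lines. Then on $R$ the indicator function $\mathbf 1_P$ is a linear combination of $1,\mathbf 1_{H_1},\dots,\mathbf 1_{H_s}$ with bounded integer coefficients, which can be found in time $\tO(1)$.
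\end{lemma}

\begin{proof}
Two of the halfplanes, $H$ and $H'$, split the plane into four sets according to membership. If their boundaries are parallel, one of these sets is empty. Otherwise the boundaries meet in a point $v\notin R$. Then $R$ lies in an open halfplane with $v$ on its boundary, and this halfplane misses one of the four sets. In both cases $\mathbf 1_H\mathbf 1_{H'}$ agrees on $R$ with one of
\[
  0,\qquad \mathbf 1_H,\qquad \mathbf 1_{H'},\qquad \mathbf 1_H+\mathbf 1_{H'}-1 .
\]
Apply this repeatedly to $\mathbf 1_P=\mathbf 1_{H_1}\cdots\mathbf 1_{H_s}$.
\end{proof}

\begin{theo}\label{thm:depth}
For every fixed $k\ge2$, $\cD$ and $S$ there is $\varepsilon>0$ such that \eqref{depth} can be solved in time $\tO(n^{k-\varepsilon})$.
\end{theo}

\begin{proof}
\emph{Step 1: Reduction to grids.} Add the coordinate forms to $\cD$. Consider the arrangement of the hyperplanes $\ell=b$, where $\ell\in\cD$ and $b$ is $0$ or an endpoint used for $\ell$ in the input. The function $F$ is constant on each relatively open face. Since the forms span the dual space, the closure of each face contains a vertex $v$ of the arrangement.

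Take $z$ in the face. The sign pattern of $(\ell(z-v))_{\ell\in\cD}$ is also attained by an integer vector $u$ from a fixed finite list. By Cramer's rule, $|\ell(v)-b|$ is bounded below by a positive constant for every hyperplane that does not contain $v$. So $v+u/M$ lies in the same face as $z$, for a sufficiently large integer constant $M$.

Let $v$ be determined by the independent equations $\ell^{(j)}=b_j$, $j\in[k]$, and use the coordinates $x_j=M\ell^{(j)}(\cdot)$. The $j$-th coordinate of $v+u/M$ is $Mb_j+\ell^{(j)}(u)$, which belongs to a known set $A_j$ of $\cO(n)$ integers. It therefore suffices to search one grid $A_1\times\dots\times A_k$ for each choice of $k$ independent forms.

\emph{Step 2: Reduction to the plane.} Go through the $\cO(n^{k-2})$ values of $(x_3,\dots,x_k)$ and write $A\times B$ for $A_1\times A_2$. Each constraint of a polyhedron now becomes either constant or a linear inequality in $(x,y)=(x_1,x_2)$. As only integer points matter, we can write the inequality as $\pm\ell(x,y)\ge b$ with $b\in\Z$. Here $\ell$ is $x$, $y$ or one of finitely many fixed integer forms $\ell_1,\dots,\ell_m$ with two nonzero coefficients. It remains to search $A\times B$ in time $\tO(n^{2-\varepsilon})$.

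\emph{Step 3: Reduction to \eqref{ridge}.} The value $F(x,y)$ is the total weight of those axis-parallel ranges in $\R^{m+2}$, out of at most $n$, that contain $(x,y,\ell_1(x,y),\dots,\ell_m(x,y))$. By inclusion--exclusion this is a dominance sum. A range tree \cite{BCKO08} evaluates it in time $\tO(1)$ after preprocessing in time $\tO(n)$.

Let $\varepsilon'\le1$ be the constant of Theorem~\ref{thm:ridge} for the condition that the sum of all labels lies in $S$. Put $\theta=\varepsilon'/3$ and $g=\lceil n^{1/3}\rceil$, and form the boxes. Call a box \emph{bad} if more than $g^{1+\theta}$ boundary lines meet it, or if it contains the intersection point of two nonparallel boundary lines of the same polygon. There are $\cO(n)$ boxes of the second kind. By Lemma~\ref{lem:boxes} we can test all grid points in bad boxes in time $\tO(n^2/g^\theta+ng^2)$.

On any other box, all but at most $g^{1+\theta}$ polygons have a constant indicator function. We apply Lemma~\ref{lem:corner} to the remaining ones and collect the halfplanes by their forms. On the grid points of the box this gives
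\[
  F(x,y)=G(x)+G'(y)+\sum_{t=1}^m G_t(\ell_t(x,y)),
\]
with step functions that have $\cO(g^{1+\theta})$ steps. The constant term, which we include in $G$, is obtained from one evaluation of $F$. This is an instance of \eqref{ridge} of size $\cO(g^{1+\theta})$ with $\cO(L)$-bit numbers. It is solved in time $\tO(g^{2-\theta})$, so all these boxes take time $\tO(n^2/g^\theta)$. The claim follows with $\varepsilon=\theta/3$.
\end{proof}

\section{Solving Bar$_C$}\label{sec:bar}

For $q\ge3$ the optimal value need not be rational. We therefore record a standard separation bound.

\begin{lemma}\label{lem:sep}
Consider the attained minima of polynomials of degree at most $q$ over closed polyhedra in $\R^k$ with a bounded number of inequalities, where all coefficients are $\cO(L)$-bit integers. Any two distinct such minima differ by at least $\zeta$, where $\zeta=2^{-\cO(L)}$.
\end{lemma}

\begin{proof}
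The statement that the polynomial takes a value at most $\tau$ on the polyhedron is a fixed quantifier-free formula in $\tau$ and the coefficients. Insert the coefficients. The truth value changes at the minimum, which is therefore a root of a nonzero integer polynomial of bounded degree with $\cO(L)$-bit coefficients. Apply the root separation bound \cite[Chapter~10]{BPR06} to the product of two such polynomials.
\end{proof}

\begin{theo}\label{thm:main}
Fix $k\ge2$, an integer $q\ge1$ and a rational polyhedral gauge $\gamma$. There are $\varepsilon>0$ and a randomized algorithm that runs in time $\cO(n^{k-\varepsilon}L^{\cO(1)})$ and, with probability at least $1-2^{-L}$, returns an exact optimal solution of \eqref{bar}. Its coordinates are algebraic numbers of bounded degree, and they are rational if $q=1$.
\end{theo}

\begin{proof}
\emph{Step 1: Integer radii.} Suppose first that $C_i=r_i^q$ with integers $r_i\ge0$. Let $\cD$ consist of the forms $e_j$ and their nonzero differences. Let $P_{ij}$ be the set of all $z$ for which $j$ is the first index maximizing $e_j(z-a_i)$ and this maximum is at most $r_i$. The $P_{ij}$ are $\cD$-polyhedra, and
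\[
  f(z)=\sum_i w_iC_i+\sum_{i,j}\mathbf 1_{P_{ij}}(z)\,w_i\bigl(e_j(z-a_i)^q-C_i\bigr).
\]
Choose an integer $M=2^{\cO(L)}$ such that $|\ell|<M$ on all $P_{ij}$ for every $\ell\in\cD$. The function $f$ is continuous and is constant outside the $P_{ij}$. So it has a minimizer in the polytope $\{z:|\ell(z)|\le M\text{ for all }\ell\in\cD\}$. For each $\ell$, sort the numbers $\pm M$ and the endpoints between them that are used for $\ell$. The corresponding hyperplanes divide the polytope into full-dimensional cells. On each closed cell, $f$ agrees with a single polynomial.

Given a rational threshold $\tau$, we build an instance of \eqref{depth} with $\cO(n)$ polyhedra. Their weight vectors use three separate groups of coordinates.
\begin{itemize}
\item The polyhedron $P_{ij}$ carries the coefficients of $w_i(e_j(z-a_i)^q-C_i)$, and $\R^k$ carries the constant polynomial $\sum_iw_iC_i$.
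\item For each $\ell$ and any two consecutive numbers $b<b'$ in its list, the slab $\{b<\ell<b'\}$ carries $(1,b,b')$ in three coordinates reserved for $\ell$.
\item The polyhedron $\R^k$ carries the numerator and the denominator of $\tau$.
\end{itemize}
The first of the three reserved coordinates of $F(z)$ equals $1$ for every $\ell$ exactly when $z$ lies in the interior of a cell. In that case $F(z)$ lists the inequalities of the cell, the polynomial that equals $f$ on it, and $\tau$. Let $S$ express that these coordinates all equal $1$ and that the listed polynomial takes a value at most $\tau$ on the listed closed cell. This is a fixed first-order condition.

By Theorem~\ref{thm:depth} we can thus decide in time $\tO(n^{k-\varepsilon})$ whether $\cZ^*\le\tau$. If so, we also obtain a cell with minimum at most $\tau$. We bisect $[-1,\sum_iw_iC_i]$ until the interval is shorter than the $\zeta$ of Lemma~\ref{lem:sep}. This takes $\cO(L)$ decisions, and we repeat each of them $\cO(L)$ times to reach the stated probability. The cell found for the final upper endpoint has minimum $\cZ^*$. Minimizing its polynomial over it is a problem of bounded size, which is solved exactly in time $\tO(1)$ \cite{BPR06}. For $q=1$ it is a linear program.

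\emph{Step 2: Arbitrary cutoffs.} We use the description by active sets from \cite{DMW91,MSS22}. For $I\subseteq[n]$ put
\[
  f_I(z)=\sum_{i\in I}w_i\gamma(z-a_i)^q+\sum_{i\notin I}w_iC_i,\qquad v_I=\min_z f_I(z).
\]
Then $f=\min_If_I$ and $\cZ^*=\min_Iv_I$. Each $v_I$ is the minimum of a polynomial over a closed $\cD$-polyhedron, so distinct values $v_I$ differ by at least $\zeta=2^{-\cO(L)}$.

Choose dyadic radii $r_i\ge0$ with $\cO(L)$ bits and $\sum_iw_i|C_i-r_i^q|<\zeta/2$. After scaling by a power of two, Step~1 gives an optimal solution $z^*$ for the cutoffs $r_i^q$. Let $I=\{i:\gamma(z^*-a_i)\le r_i\}$. The pair $(I,z^*)$ minimizes the modified functions $f_I(z)$ jointly over $I$ and $z$. The modification changes each $f_I$ only by a constant of absolute value less than $\zeta/2$. Hence $f_I(z^*)=v_I<\cZ^*+\zeta$, which forces $v_I=\cZ^*$. We conclude that $f(z^*)\le f_I(z^*)=\cZ^*$.
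\end{proof}

\begin{remark}
Step~1 uses the signs of the weights only for the initial interval of the bisection. For integer radii, and in particular for $q=1$, the theorem therefore also covers repelling points with $w_i<0$.
\end{remark}

\section{Comparing Bar$_C$ with $(\min,+)$-convolution}\label{sec:conv}

Without cutoff, the $\ell_1$-problem with $q=1$ is solved by coordinatewise medians in linear time. We show that a single common cutoff changes this completely. Given integers $u_i,u'_i$ for $|i|\le N$ and $v_h,v'_h$ for $|h|\le2N$, all in $[0,U]$ with $U\ge1$, consider
\begin{equation}\label{conv}
  \min_{|i|,|j|\le N}\ \bigl(u_i+u'_j+v_{i+j}+v'_{i-j}\bigr). \tag{Conv}
\end{equation}
With $v'=0$ and $v_h=U-c_h$ this decides whether $u_i+u'_j\ge c_{i+j}$ for all $i,j$. A truly subquadratic algorithm for this decision problem gives one for $(\min,+)$-convolution \cite{CMWW19}.

\begin{theo}\label{thm:hard}
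Problem \eqref{conv} reduces in time $\tO(N)$ to one instance of \eqref{bar} with $k=2$, $q=1$, unit weights, a common cutoff and $\cO(N)$ not necessarily distinct points with $\cO(\log(NU))$-bit coordinates. The norm may be taken to be $\ell_1$ or $\ell_\infty$.
\end{theo}

\begin{proof}
For $z=(x,y)$ put $s=x+y$ and $t=x-y$. Since $\|z\|_\infty=\frac12(|s|+|t|)$, the two norms give equivalent problems, and we use $\ell_\infty$. Let $W=2N$, $C=10W$ and $\Omega=\{z:|s|,|t|\le W\}$. Define
\begin{align*}
  \Psi_v(s)&=\sum_{|h|\le W}\bigl(|s-h-v_h/U|+|s-h+v_h/U|\bigr)=2\sum_{|h|\le W}\max\{|s-h|,v_h/U\},\\
  \Phi_u(x)&=\min_{|i|\le N}\bigl(4i^2-8ix+2u_i/U\bigr)=\mathrm{const}-4\sum_{i=-N}^{N-1}|x-\xi_i|,
\end{align*}
where $\xi_i=i+\frac12+(u_{i+1}-u_i)/(4U)$. The last identity holds because the $\xi_i$ are increasing and are the crossing points of consecutive affine functions in the minimum.

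\emph{The points.} On $\Omega$, the two points with $(s,t)=(\sigma,\pm W)$ and $|\sigma|\le W+1$ are within distance $C$ and together contribute $|s-\sigma|+W$. The two points with $(x,y)=(\xi\pm C,0)$ and $|\xi|\le N$ are at distances $C\mp(x-\xi)$ and together contribute $2C-|x-\xi|$. The same holds with $s,t$ or $x,y$ exchanged. Thus $n'=\cO(N)$ points give an objective function that equals
\[
  H(z)=\Phi_u(x)+\Phi_{u'}(y)+\Psi_v(s)+\Psi_{v'}(t)
\]
on $\Omega$, up to a known constant.

We add $n'$ copies of each of the four corners of $\Omega$. For $\|z\|_\infty\le9W$ they contribute $2n'(\max\{|s|,W\}+\max\{|t|,W\})$, which is constant on $\Omega$. Let $z'\in\Omega$ arise from such a $z$ by clamping $s$ and $t$ to $[-W,W]$. Moving to $z'$ saves $4n'\|z-z'\|_\infty$ at the corners and costs at most $n'\|z-z'\|_\infty$ at the other points. For $\|z\|_\infty>9W$ the corners alone cost at least $32n'W$, whereas $f(0)\le14n'W$. Hence $f$ attains its minimum on $\Omega$.

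\emph{The optimal value.} The function $\Psi_v$ is convex. At an integer $h$ with $|h|\le W$ it has the value $2h^2+2W(W+1)+2v_h/U$ and the subgradient $4h$. Therefore
\[
  \min_{|s|\le W}\bigl(\Psi_v(s)-4hs\bigr)=-2h^2+2W(W+1)+2v_h/U .
\]
Now exchange the minimum over $z$ with the minima over $i$ and $j$ in $\Phi_u$ and $\Phi_{u'}$. Using $8ix+8jy=4(i+j)s+4(i-j)t$ and $4i^2+4j^2=2(i+j)^2+2(i-j)^2$, we get
\[
  \min_{z\in\Omega}H(z)=4W(W+1)+\frac2U\min_{|i|,|j|\le N}\bigl(u_i+u'_j+v_{i+j}+v'_{i-j}\bigr).
\]
Scaling by $4U$ makes all data integral.
\end{proof}

\section{Applications}\label{sec:appl}

We begin with the other problems studied in \cite{MSS22}. All statements in this section concern integer data and hold with high probability, for some $\varepsilon>0$ depending on the fixed objects.

\begin{corollary}
Fix $k\ge2$, an integer $q\ge1$ and a rational polyhedral norm. Consider $n$ distinct points with unit weights and a common cutoff $C$.
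\begin{itemize}
\item[(i)] The problem in which the empty barycenter may be chosen at a given cost per point can be solved in time $\tO(n^{k-\varepsilon})$.
\item[(ii)] For $q=1$, the optimal value and an optimal solution for all $C>0$ simultaneously can be computed in time $\tO(n^{k+1-\varepsilon})$.
\end{itemize}
\end{corollary}

\begin{proof}
\emph{ad (i)} Compare $\cZ^*$ with the cost of the empty barycenter.

\emph{ad (ii)} Algorithm~4 of \cite{MSS22} solves $\cO(n)$ instances. One of them has no cutoff, which we simulate by $C=2^{\cO(L)}$. Every other cutoff is the crossing point of two lines. Their slopes are integers in $[0,n]$, and their intercepts are optimal values of ordinary Weber problems on subsets of the points. These values are attained at vertices of a $\cD$-arrangement, so all cutoffs are rationals with $\cO(L)$ bits. Scale each instance to integers and apply Theorem~\ref{thm:main}, with $L$ enlarged by a constant factor to allow a union bound.
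\end{proof}

Theorem~\ref{thm:depth} also applies directly to covering problems.

\begin{corollary}
Fix $k\ge2$ and $\cD$. Each of the following tasks takes time $\tO(n^{k-\varepsilon})$.
\begin{itemize}
\item[(i)] Decide whether $n$ given $\cD$-polyhedra cover another one.
\item[(ii)] Given $n$ $\cD$-polyhedra with integer weights of either sign, find a point maximizing the total weight of those that contain it.
\item[(iii)] Given $n$ weighted points and a $\cD$-polyhedron $Q$, find a translate of $Q$ containing the largest total weight.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), give the $n$ polyhedra weight $1$ and the other one weight $-1$, and search for $F(z)=-1$. For (ii), add $\R^k$ with weight $-\tau$, search for $F(z)\ge0$ and bisect over $\tau$. For (iii), note that $a_i\in z+Q$ means $z\in a_i-Q$, and apply (ii).
\end{proof}

Part (iii) is the maximal covering location problem for one facility. It also tests, for polyhedral norms and rational radii, the criterion of \cite[Section~5]{MSS22} by which the empty barycenter is optimal if no cutoff ball contains enough points.

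\section{Discussion and outlook}\label{sec:outlook}

For polyhedral distances, the Weber problem with cutoff can be solved polynomially faster than by visiting its candidate regions. This holds with weights, individual cutoffs and integer powers, in every fixed dimension $k\ge2$. The question of \cite{MSS22} about the $\ell_1$-norm thus has two answers. Its few directions do permit a faster algorithm, by Theorem~\ref{thm:main}. The simplicity of coordinatewise medians is nevertheless lost, by Theorem~\ref{thm:hard}.

Our result is asymptotic. The constant $\varepsilon$ is extremely small, and we have not tried to optimize it. At practical sizes the algorithms of \cite{DMW91,MSS22} remain preferable. The best exponent for the rectilinear problem in the plane is open.

The algorithm is randomized, and its runtime depends on the bit length. The essential use of integers is in Section~\ref{sec:ridge}, where we round, hash and run through all scales. It would be interesting to have a deterministic version, or one for real inputs.

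Finally, the Euclidean norm is not covered. Each facet direction requires one more factor in the multiway product, and our saving tends to zero as the number of directions grows. Approximating a disc by polygons therefore gives no improvement for the exact Euclidean problem.

\end{document}
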